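# INSIDE THE SANDWICH: OPTIMAL IN-CONTEXT REGRESSION WITH ONE NORMALIZED LINEAR-ATTENTION BLOCK AND A NONLINEAR BRANCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ResLorB places a nonlinear low-rank branch in front of each Transformer block. It is trained under Pre-Norm and Sandwich-Norm, but its in-context learning analysis contains no normalization. We determine how well one normalized multi-head linear-attention block can do with any token-wise branch. The task is noiseless linear regression with $n$ inputs on the sphere in $\mathbb R^d$ and a Gaussian task vector. Weights are unrestricted, normalizations have a gain and a bias, and there is no positional encoding. Under Pre-Norm, the optimal risk is $(d-1)/(n+d-1)$, so no branch improves on one gradient step. Under Sandwich-Norm, for large $d$ and $d\le n\le\mathrm{poly}(d)$, the optimal risk is

$$\Theta\big(\min\{(d/n)^{3/2},\ d^{5/2}/n^2\}\big).$$

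The lower bound holds for every measurable branch, every width and every number of heads. For $n\le d^2$, the rate is attained with a rank-one branch, width $d+2$ and $d+3$ heads. On the quadratic task used to analyze ResLorB, a Sandwich-Norm block of this size with a rank-three SwiGLU branch has risk $O((d^2/n)^{3/2})$ for $n\ge d^2$. The earlier guarantee, for one unnormalized head with an ideal branch, is $O(d^2/n)$.

## 1 INTRODUCTION

In-context regression is a standard setting for measuring what one component of a Transformer contributes. A linear attention layer can perform one step of gradient descent on the context (von Oswald et al., 2023), and on Gaussian linear tasks this is the best that the layer can do (Mahankali et al., 2024).

ResLorB (Z. Wu et al., 2026) changes the input of a block from $z$ to $z+W_2\sigma(W_1z)$. Its authors study a quadratic task on which the branch builds the missing feature and attention then takes one gradient step. With an ideal branch, their risk bound is $O(d^2/n)$. This leaves open whether a better branch could improve the dependence on the context length.

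The answer depends on a component that their analysis omits. In the trained models, a normalization follows the branch, and under Sandwich-Norm a second one follows attention. The denominator of this second normalization contains inner products between different context tokens. These can correct the sampling error of the gradient step. However, they enter only through a single squared norm, and this limits the correction.

In this work, we find the resulting rate. Our contributions are as follows:

1. On isotropic noiseless linear regression, we determine the optimal risk of one block over all branches. The answer is exact under Pre-Norm. Under Sandwich-Norm it is sharp up to constants for large $d$ and $d\le n\le\mathrm{poly}(d)$, and the exponent of $n$ changes from $3/2$ to $2$ at $n=d^2$.
2. We prove the lower bound with no condition on the rank, smoothness or moments of the branch. It also covers one softmax head followed by a normalization.
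3. We attain the exponent $3/2$ with branches of constant rank, on both the linear task and the quadratic task of ResLorB. These constructions use one extra coordinate, $d+3$ heads and a bias in the output normalization.

## 2 RELATED WORK

**In-Context Regression with One Layer.** Mahankali et al. (2024) and Ahn et al. (2023) identify the optimal linear attention layer with a preconditioned gradient step. Zhang et al. (2024) show that a linear MLP component supplies an initialization for this step. Kim & Suzuki (2024) and Sun et al. (2025) use feed-forward layers to build nonlinear features, as does the analysis of ResLorB, which is the closest work to ours. We optimize over all token-wise maps, including maps that read the label, and we keep the normalizations.

**Normalization as Computation.** Qin et al. (2022) normalize the output of linear attention to stabilize training. Akyürek et al. (2023) and Hagiwara (2026) use LayerNorm for division in regression constructions. L. Wu et al. (2026) relate it to the power method, and Shaffy et al. (2026) study its effect on counting. We borrow the device of linearizing a normalization with a large constant coordinate (Akyürek et al., 2023; Ni et al., 2026). We are not aware of earlier matching bounds in $n$ and $d$ for the regression risk of a block with an output normalization.

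**Second-Order Estimators.** Correcting an estimator by a second-order U-statistic is a standard idea in the theory of higher-order influence functions (Robins et al., 2008). We use this idea and the decomposition of Hoeffding (1948). The new constraint here is that the correction must come from one norm.

## 3 PRELIMINARIES

### 3.1 In-Context Tasks

Let $d\ge2$. Draw $x_1,\dots,x_n,q\sim\mathrm{Unif}(\mathbb S^{d-1})$ and $w\sim\mathcal N(0,I_d)$ independently. The context tokens are $z_i=(x_i,y_i)$ with $y_i=w^\top g(x_i)$. The query token is $z_{n+1}=(q,0)$, and the target is $\tau=w^\top g(q)$. We consider

$$\text{Linear task: } g(x)=x,\qquad\text{Quadratic task: } g(x)=x+(\mathbf 1^\top x)^2\mathbf 1.$$

The second is the task of Z. Wu et al. (2026). The risk of a prediction $f$ is $R(f)=\mathbb E(f-\tau)^2$.

### 3.2 Normalized Blocks with a Branch

Pad the tokens with zeros to width $D\ge d+1$. For a fixed $\varepsilon_0>0$, define

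$$\mathrm{Norm}(h)=\frac{\Gamma h}{\sqrt{\|h\|^2+\varepsilon_0}}+b,$$

where each normalization has its own diagonal gain $\Gamma$ and bias $b$. A block with branch $\mathrm{Br}:\mathbb R^D\to\mathbb R^D$ and $H$ heads computes

$$h_i=\mathrm{Norm}(z_i+\mathrm{Br}(z_i)),\qquad o=\frac1n\sum_{i=1}^n\sum_{j=1}^H P_jh_i\,(h_i^\top Q_jh_{n+1}).\tag{1}$$

The prediction is the label coordinate of the query after the residual update:

$$\text{Pre-Norm: } f=o_{d+1},\qquad\text{Sandwich-Norm: } f=\mathrm{Norm}(o)_{d+1}.$$

A ReLU branch of rank $r$ is $W_2\,\mathrm{ReLU}(W_1z+b_1)$ with $r$ hidden units. SwiGLU branches are defined likewise, with hidden biases. On the linear task, $R_{\rm pre}$ and $R_{\rm sand}$ denote the infimum of the risk over all $D$, $H$, weights and measurable branches.

## 4 OUR RESULTS

### 4.1 From Additive to Quadratic Statistics

A Pre-Norm prediction is a sum of terms, each involving one context token. A Sandwich-Norm block can also approximate $\|V\|^2+A$, where the vector $V$ and the scalar $A$ are such sums (Appendix A).

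To use this, let $\Lambda=\mathbb E[g(x)g(x)^\top]$ and put

$$X_i=\Lambda^{-1/2}g(x_i),\quad X_*=\Lambda^{-1/2}g(q),\quad v=\Lambda^{1/2}w,\quad\Delta=\frac1n\sum_iX_iX_i^\top-I.$$

Then $y_i=v^\top X_i$ and $\tau=v^\top X_*$. The gradient step $\frac1n\sum_iy_iX_i^\top X_*$ has error $v^\top\Delta X_*$. For $s>0$, take

$$V=\frac1n\sum_iX_i\Big(sX_i^\top X_*-\frac{y_i}{s}\Big)-sX_*,\qquad A=\frac1n\sum_iy_i\Big(2X_i^\top X_*-\frac{y_i}{s^2}\Big).\tag{2}$$

With $\xi=sX_*-v/s$, we have $V=\Delta\xi-v/s$. Expanding the square gives

$$\|V\|^2+A=2\tau+\|\Delta\xi\|^2+s^{-2}v^\top\Delta v.\tag{3}$$

The error of the gradient step has cancelled. The two remaining errors favor opposite choices of $s$, and balancing them gives the exponent $3/2$.

### 4.2 Theoretical Analysis

We first record that a branch cannot improve on the gradient step under Pre-Norm.

**Proposition 1.** *For all $n\ge1$ and $d\ge2$, it holds that $R_{\rm pre}=\dfrac{d-1}{n+d-1}$.*

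Our main theorem gives the optimum under Sandwich-Norm.

**Theorem 2.** *For every $\gamma\ge1$, there are $c,C,d_0>0$ such that, whenever $d\ge d_0$ and $d\le n\le d^\gamma$,*

$$c\min\Big\{\Big(\frac dn\Big)^{3/2},\frac{d^{5/2}}{n^2}\Big\}\le R_{\rm sand}\le C\min\Big\{\Big(\frac dn\Big)^{3/2},\frac{d^{5/2}}{n^2}\Big\}.$$

*ReLU branches suffice for the upper bound.*

The first of the two rates needs only a very small branch.

**Theorem 3.** *There is an absolute constant $C$ such that Sandwich-Norm blocks with $D=d+2$ and $H=d+3$ achieve the following.*

*(a) On the linear task with $n\ge d$, a rank-one ReLU branch gives risk at most $C(d/n)^{3/2}$.*

*(b) On the quadratic task with $n\ge d^2$, a rank-three SwiGLU branch gives risk at most $C(d^2/n)^{3/2}$. In contrast, every Pre-Norm block, of any size and with any branch, has risk at least $1/(2n)$ on this task.*

The proofs are in Appendices B–D. In part (a), the branch only writes a constant that makes the input normalization almost linear. Thus, on the linear task with $d\le n\le d^2$ and $d$ large, all further rank is worth at most a constant factor.

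The idea of the lower bound is that clearing the denominator turns an accurate prediction into a kernel on pairs of tokens with at most two negative directions. Accuracy forces one cross term of this kernel to be large and the two corresponding diagonal terms to be small. An almost positive semidefinite kernel cannot meet all three requirements.

### 4.3 Extensions

**Other Blocks.** For each fixed query, our lower bound applies to every prediction of the form

$$f=b+\frac{\ell(u)}{\|u\|},\qquad u=\sum_{i=1}^n\psi(z_i),\tag{4}$$

where $b\in\mathbb R$, $\ell$ is linear, and $\psi$ is a measurable map into a Euclidean space with positive last coordinate. The Sandwich-Norm block has $u=(o,\sqrt{\varepsilon_0})$. The form (4) is preserved by the mean subtraction of LayerNorm and by letting the query attend to itself. It also includes one softmax head, with $\psi=e^{\rm score}\cdot(\text{value},\sqrt{\varepsilon_0})$.

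**Known Task Norm.** The exponent $3/2$ comes from the uncertainty in $\|w\|$, even though $\|w\|^2/d$ concentrates at $1$. If $w$ is instead uniform on the sphere of radius $\sqrt d$, a small change to (2) gives risk $O((d/n)^2)$ on the linear task for $n\ge d$ (Remark 6).

## 5 CONCLUSIONS

We determined how far a token-wise branch can take one normalized linear-attention block on isotropic noiseless regression. Pre-Norm stays at one gradient step. For large $d$ and polynomial context lengths, the optimal Sandwich-Norm risk has order $(d/n)^{3/2}$ for $d\le n\le d^2$ and order $d^{5/2}/n^2$ afterwards. An analysis that drops the output normalization can therefore miss a power of the context length.

# APPENDIX

Throughout, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\mathbb E_w$ is expectation given $w$ and $q$. The symbols $z=(x,y)$ and $z'=(x',y')$ denote two different context tokens, and a prime denotes evaluation at $z'$. We use the standard bound $\|\theta^\top x\|_p\le C_p\|\theta\|/\sqrt d$ for fixed $\theta$. Other notation is local to each appendix.

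## A REALIZING QUADRATIC STATISTICS

**Lemma 4.** *Suppose that a ReLU or SwiGLU branch of rank $r\ge0$ satisfies $z+\mathrm{Br}(z)=(\zeta(z),0)\in\mathbb R^D$. Suppose that $H$ heads, applied to $(\zeta(z_i),1)$ in place of $h_i$, output a vector $V\in\mathbb R^{D-2}$ in $L^4$ and a scalar $A$ in $L^2$. Then every affine function of $T=\|V\|^2+A$ is an $L^2$ limit of Sandwich-Norm predictions with width $D$, $H+1$ heads and rank $r+1$.*

*Proof.* First use the vectors $(\zeta(z_i),1)$. One more head outputs any constant vector. So we can arrange that $o$ is a permutation of $(V,\ M,\ M+A/(2M))$ with $o_{d+1}=M$. Put

$$S=2M^2+\varepsilon_0,\qquad T_M=T+\frac{A^2}{4M^2}.$$

Then $\|o\|^2+\varepsilon_0=S+T_M\ge M^2$. A suitable output gain and bias give

$$f_M=2S\big(1-(1+T_M/S)^{-1/2}\big),$$

which tends to $T$ pointwise as $M\to\infty$. For large $M$ we have $1+T_M/S\ge1/3$, and hence

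$$|f_M|\le C\min\{|T_M|,M^2\}\le C(|T|+|A|).$$

So $f_M\to T$ in $L^2$. An affine map is absorbed into the gain and bias.

Now fix $M$, and let one more branch unit write a constant $N$ into the last coordinate. With input gain $\mathrm{diag}(N,\dots,N,1)$ and zero bias,

$$h_i=\frac{N}{\sqrt{N^2+\|\zeta(z_i)\|^2+\varepsilon_0}}\,(\zeta(z_i),1)\longrightarrow(\zeta(z_i),1)\quad\text{as }N\to\infty.\tag{5}$$

The output normalization is bounded and continuous, so the prediction tends to $f_M$ in $L^2$. □

**Lemma 5.** *Let $\psi(z,q)\in L^4$ take values in a separable Hilbert space, and let $A(z,q)\in L^2$. Then*

$$\Big\|\frac1n\sum_i\psi(z_i,q)\Big\|^2+\frac1n\sum_iA(z_i,q)$$

*is an $L^2$ limit of Sandwich-Norm predictions with ReLU branches.*

*Proof.* The statistic is continuous as a map from $(\psi,A)\in L^4\times L^2$ to $L^2$. One-hidden-layer ReLU networks are dense in $L^p$ of any finite Borel measure on a Euclidean space, for $1\le p<\infty$ (Hornik, 1991, applied to a difference of two ReLUs). Since $z$ and $q$ are independent, we may assume that $\psi$ and $A$ are finite sums of terms $F(z)G(q)e$, where $F,G$ are such networks and $e$ is constant.

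Let the branch write all these networks into padded coordinates. Each term is then one head with key $F$, query $G$ and constant value $e$. Apply Lemma 4. □

## B PROOFS OF PROPOSITION 1 AND THEOREM 3

*Proof of Proposition 1.* A Pre-Norm prediction has the form $\frac1n\sum_iF(z_i,q)$ with $F$ bounded. Put $m_i=y_ix_i^\top q$ and $f^*=\frac d{n+d-1}\sum_im_i$. We have $\mathbb E[\tau\mid z_i,q]=m_i$ and $\mathbb E_wm_j=\tau/d$. Therefore

$$\mathbb E[f^*\mid z_i,q]=\frac d{n+d-1}\Big(1+\frac{n-1}d\Big)m_i=m_i.$$

So $\tau-f^*$ is orthogonal to $f^*$ and to every Pre-Norm prediction. Every such prediction has risk at least

$$R(f^*)=\mathbb E[(\tau-f^*)\tau]=1-\frac n{n+d-1}.$$

By (5) and dominated convergence, $f^*$ is an $L^2$ limit of Pre-Norm predictions. □

*Proof of Theorem 3.* Take $\zeta(z)=(g(x),y)$. This needs no branch unit on the linear task. It needs two SwiGLU units on the quadratic task, because $a^2=a\,\mathrm{SiLU}(a)-a\,\mathrm{SiLU}(-a)$.

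Each of the two sums in (2) is one head. Another $d$ heads, with constant keys and values, output the coordinates of $-sX_*$. By Lemma 4 and (3), it suffices to bound

$$\mathrm{Var}\big(\|\Delta\xi\|^2\big)+s^{-4}\,\mathbb E(v^\top\Delta v)^2.\tag{6}$$

Note that $\Delta$ is independent of $(v,\xi)$.

**Linear task.** Here $X=\sqrt d\,x$ and $v=w/\sqrt d$. By rotation invariance, $\|\Delta\xi\|^2$ has the law of $\|\xi\|^2\Theta$, where $\Theta$ is independent of $\xi$ and

$$\Theta=\Big\|\frac1n\sum_iW_i\Big\|^2,\qquad W=XX^\top e_1-e_1.$$

The vector $W$ is centered, its covariance has bounded operator norm, and $\|W\|^2=(d-2)(X^\top e_1)^2+1$. Hence $\mathbb E\Theta\le d/n$ and

$$\mathrm{Var}\,\Theta\le\frac{\mathrm{Var}\|W\|^2}{n^3}+\frac{2\,\mathbb E\langle W,W'\rangle^2}{n^2}\le\frac{Cd}{n^2}.$$

Suppose that $s^4d\ge1$. From $\|\xi\|^2=s^2d-2\tau+\|v\|^2/s^2$, we get $\mathbb E\|\xi\|^4\le Cs^4d^2$ and $\mathrm{Var}\|\xi\|^2\le C$. Thus

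$$\mathrm{Var}\big(\|\Delta\xi\|^2\big)=\mathbb E\|\xi\|^4\,\mathrm{Var}\,\Theta+(\mathbb E\Theta)^2\,\mathrm{Var}\|\xi\|^2\le\frac{Cs^4d^3}{n^2}.\tag{7}$$

Also $\mathbb E(v^\top\Delta v)^2\le\mathbb Ey^4/n=3/n$. Taking $s^4=\sqrt n/d^{3/2}$ bounds (6) by $C(d/n)^{3/2}$.

**Quadratic task.** Here $\Lambda=\frac1dI+\frac{3d}{d+2}\mathbf 1\mathbf 1^\top$. Its trace is $O(d)$, and its eigenvalue along $\mathbf 1$ is some $\lambda\ge d$. The component of $X$ along $\mathbf 1/\sqrt d$ is $\lambda^{-1/2}(a/\sqrt d+\sqrt d\,a^2)$, where $a=\mathbf 1^\top x$. The orthogonal components are those of $\sqrt d\,x$. So $\|\theta^\top X\|_8\le C$ for every unit vector $\theta$, and $\mathbb E\|X\|^8\le Cd^4$.

Let $s\ge1$. Then $\mathbb E\|\xi\|^4\le Cs^4d^2$. Expanding the fourth moment of a centered independent sum gives

$$\mathbb E\|\Delta\xi\|^4\le\frac C{n^2}\,\mathbb E\|XX^\top\xi\|^4\le\frac{Cs^4d^4}{n^2}.$$

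Also $\mathbb E(v^\top\Delta v)^2\le Cd^2/n$. Taking $s^4=\sqrt n/d$ bounds (6) by $C(d^2/n)^{3/2}$.

**Pre-Norm on the quadratic task.** Let $f=\frac1n\sum_iF(z_i,q)$. The terms are i.i.d. given $(w,q)$, so $R(f)\ge\frac1n\mathbb E(F(z,q)-\tau)^2$. Given $z$, the covariance of $w$ is a projection of rank at least $d-1$. Since $\Lambda\succeq I/d$, the last expectation is at least $(d-1)/d\ge1/2$. □

**Remark 6.** *On the linear task, let $w$ be uniform on the sphere of radius $\sqrt d$. Replace $y_i/s^2$ by $2y_i/s^2$ in the definition of $A$. The right side of (3) becomes $2\tau+\|\Delta\xi\|^2-s^{-2}$. The proof of (7) still applies, so $s^4=1/d$ gives risk $O(d^2/n^2)$.*

## C PROOF OF THEOREM 2: UPPER BOUND

By Theorem 3(a), it remains to achieve risk $Cd^{5/2}/n^2$. We first construct a kernel whose conditional mean vanishes. We then use it to make a second-order correction positive semidefinite. Constants depend only on $\gamma$.

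*Proof.* **Reduction to a kernel.** Attach an independent radius $\mathsf r\sim\chi_d$ to each context token. Put

$$X=\mathsf rx,\qquad v=w/\sqrt d,\qquad Y=\mathsf ry/\sqrt d=v^\top X,\qquad\rho=\|v\|^2.$$

Then $X$ is standard Gaussian, and $\|\rho-1\|_p\le C_p/\sqrt d$.

For a Hilbert-valued function $F$ of $(X,Y,q)$, write $[F]=\langle F,F'\rangle$. Write $k\succeq\tilde k$ if $k-\tilde k=[\psi]+A+A'$ for some $\psi$ and $A$ of polynomial growth. If $k\succeq0$, then its average over all pairs of tokens is

$$\bar k=\frac{\|\sum_i\psi_i\|^2-\sum_i\|\psi_i\|^2}{n(n-1)}+\frac2n\sum_iA_i.$$

Averaging $\bar k$ over the independent radii replaces $\psi$ and $A$ by their radial averages, and does not increase the risk. Lemma 5 applies to the result. The Hoeffding decomposition, conditional on $(w,q)$, now gives

$$R_{\rm sand}\le\mathbb E(\bar k-\tau)^2\le4\big\|\mathbb E_w[k\mid X]-\tau\big\|_2^2+\frac4{n^2}\|k\|_2^2.\tag{8}$$

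**A kernel with zero conditional mean.** For $0<\alpha\le1$, let $\phi_\alpha=e^{-\alpha Y^2/2}$ and $Z=(X,\sqrt\alpha\,Y)$. Given $w$, the vector $Z$ lies in a hyperplane of $\mathbb R^{d+1}$. Let $\Pi$ be the orthogonal projection onto it. Weighting by $\phi_\alpha$ gives $Z$ a density proportional to $e^{-\|Z\|^2/2}$ on this hyperplane. Hence $\mathbb E_w[\phi_\alpha(ZZ^\top-\Pi)]=0$.

The kernel

$$J_\alpha=[\phi_\alpha(ZZ^\top-\Pi)]=\phi_\alpha\phi_\alpha'\big(\langle Z,Z'\rangle^2-\|Z\|^2-\|Z'\|^2+d\big)$$

therefore satisfies $\mathbb E_w[J_\alpha\mid X]=0$, and its last expression does not involve $w$. Let $\dot\phi_\alpha=\partial_\alpha\phi_\alpha$, so that $(1-\alpha Y^2)\phi_\alpha=\phi_\alpha+2\alpha\dot\phi_\alpha$. Expanding gives

$$J_\alpha=[\phi_\alpha(XX^\top-I)]+2\alpha[\phi_\alpha YX]+4\alpha^2[\dot\phi_\alpha]+2\alpha\,\partial_\alpha[\phi_\alpha].$$

In particular, $\|J_\alpha\|_2\le Cd$. For $0<\alpha_0<1/2$, set $J=\int_{\alpha_0}^1J_\alpha\,d\alpha/\alpha$. The last term integrates to $2[\phi_1]-2[\phi_{\alpha_0}]$, so

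$$J\succeq2\int_{1/2}^1[\phi_\alpha YX]\,d\alpha+2\int_{1/2}^1[\dot\phi_\alpha]\,d\alpha-2[\phi_{\alpha_0}-1].\tag{9}$$

**Removing the negative term.** Let $p_\alpha(\rho)=(1+\alpha\rho)^{-3/2}$. Gaussian integration gives

$$\mathbb E_w(\phi_\alpha YX)=p_\alpha(\rho)v,\qquad\mathbb E_w\dot\phi_\alpha=-\frac\rho2p_\alpha(\rho).$$

Fix an integer $m\ge2\gamma+1$. For $0\le j<m$, the derivative $p_\alpha^{(j)}(1)$ is a nonzero multiple of $(1+\alpha)^{-3/2}(\alpha/(1+\alpha))^j$. These functions of $\alpha$ are linearly independent in $L^2[1/2,1]$.

Suppose that $F(\rho)$ and its first $m$ derivatives are bounded by $B$ on $[0,\infty)$. Matching derivatives at $1$ and applying Taylor's theorem gives a function $a$ with

$$\|a\|_{L^2}\le CB,\qquad\Big|\int_{1/2}^1a(\alpha)p_\alpha(\rho)\,d\alpha-F(\rho)\Big|\le CB|\rho-1|^m.$$

Let $a_1$ correspond to $F=1$. Let $a_2$ correspond to $F=\int_0^{\alpha_0}p_\alpha\,d\alpha$, for which $B\le C\alpha_0$. Fix $\alpha_0$ so small that $\|a_2\|_{L^2}^2\le1/2$. Define

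$$U=\int_{1/2}^1a_1\phi_\alpha YX\,d\alpha,\qquad\zeta=\int_{1/2}^1a_2\dot\phi_\alpha\,d\alpha,\qquad\eta=\phi_{\alpha_0}-1-\zeta.$$

Then

$$\mathbb E_wU=(1+\delta)v,\qquad|\delta|\le C|\rho-1|^m,\qquad|\mathbb E_w\eta|\le C\rho|\rho-1|^m.\tag{10}$$

Orthogonal projection in $L^2[1/2,1]$ shows that $[\int aF_\alpha\,d\alpha]\preceq\|a\|_{L^2}^2\int[F_\alpha]\,d\alpha$. Therefore

$$2[\phi_{\alpha_0}-1]\preceq4[\zeta]+4[\eta]\preceq2\int_{1/2}^1[\dot\phi_\alpha]\,d\alpha+4[\eta].$$

By (9), the kernel $N=\|a_1\|_{L^2}^2(J+4[\eta])$ satisfies $N\succeq[U]$. It also satisfies $\|N\|_2\le Cd$.

**The estimator.** Let $W=XX^\top q-q$ and $s=d^{1/4}$. Define

$$k=\frac{\sqrt d}2\Big(YX^\top q+Y'X'^\top q-\langle U,W'\rangle-\langle W,U'\rangle+s[W]+\frac Ns\Big).$$

Then $k\succeq\frac{\sqrt d}2[\sqrt s\,W-U/\sqrt s]\succeq0$. Since $\mathbb E_wW=0$ and $v^\top W=YX^\top q-v^\top q$,

$$\mathbb E_w[k\mid X]-\tau=\frac{\sqrt d}2\Big(-\delta\,v^\top W+\frac{4\|a_1\|_{L^2}^2}s\,\eta\,\mathbb E_w\eta\Big).$$

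By (10), this has $L^2$ norm at most $Cd^{(1-m)/2}\le C/n$. Both $\langle U,W'\rangle$ and $[W]$ have $L^2$ norm $O(\sqrt d)$, so

$$\|k\|_2\le C\sqrt d\,\big(\sqrt d+s\sqrt d+d/s\big)\le Cd^{5/4}.$$

Substituting into (8) completes the proof. □

## D PROOF OF THEOREM 2: LOWER BOUND

Fix the query $q$. Constants depend only on $\gamma$ and on any indicated moment order, and $d$ is sufficiently large. Write $t=x^\top x'$. For a single token, $y\sim\mathcal N(0,1)$ is independent of $x$. Given $(x,x')$, the labels are jointly Gaussian with correlation $t$.

We use three standard inequalities for $p\ge2$.

- **Hypercontractivity** (Janson, 1997). A Hilbert-valued polynomial $F$ of degree at most $j$ in a standard Gaussian vector satisfies $\|F\|_p\le C_{p,j}\|F\|_2$.
- **Rosenthal's inequality** (Pinelis, 1994). Independent Hilbert-valued variables with $\|F_i\|\le1$ satisfy $\|\sum_i(F_i-\mathbb EF_i)\|_p^2\le C_p(1+\sum_i\mathbb E\|F_i\|^2)$.
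- **Burkholder's inequality** (Burkholder, 1973). Martingale differences satisfy $\|\sum_iF_i\|_p^2\le C_p\sum_i\|F_i\|_p^2$.

The first lemma controls how an average over one token varies with the task.

**Lemma 7.** *Let $p\ge2$.*

*(a) If $F(z)$ is Euclidean-valued and $\|F\|\le n$, then $\|\mathbb E_wF\|_p\le C_p(\|\mathbb E_wF\|_2+1/d)$.*

*(b) If $0\le h(z)\le1$ and $\mathbb Eh\le1/n$, then $\|n\mathbb E_wh-n\mathbb Eh\|_p\le C_pd^{-1/10}$.*

*Proof.* (a) Expand $F=\sum_jF_j(x)\mathrm H_j(y)$ in orthonormal Hermite polynomials. The terms $m_j=\mathbb E_w[F_j(x)\mathrm H_j(y)]$ are mutually orthogonal polynomials in $w$ of degree at most $j$, and

$$\|m_j\|_2^2=\mathbb E\big[t^j\langle F_j(x),F_j(x')\rangle\big].$$

So the tail $T=\sum_{j\ge J}m_j$ satisfies $\|T\|_2^2\le n^2\mathbb E|t|^J\le C_Jn^2d^{-J/2}$.

By hypercontractivity, $\|\sum_{j<J}m_j\|_{2p}\le C_{p,J}\|\mathbb E_wF\|_2$. In particular, $\|T\|_{2p}\le C_{p,J}n$. Interpolation gives $\|T\|_p\le C_{p,J}\,n\,d^{-J/(4p-4)}$. Take $J=\lceil4p(\gamma+1)\rceil$.

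(b) The density of $(z,z')$ relative to the product of its marginals is

$$(1-t^2)^{-1/2}\exp\frac{2tyy'-t^2(y^2+y'^2)}{2(1-t^2)}.$$

This is at most $1+Cd^{-1/5}$ when $|t|\le d^{-2/5}$ and $|y|,|y'|\le d^{1/10}$. The complementary event has probability at most $Ce^{-d^{1/5}/2}$. Hence

$$\mathrm{Var}(n\mathbb E_wh)=n^2\big(\mathbb E[hh']-(\mathbb Eh)^2\big)\le Cd^{-1/5}.$$

Apply (a) to $n(h-\mathbb Eh)$. □

**Lemma 8.** *Let $F$ be a bounded symmetric function of $n$ i.i.d. variables. Let $\pi_j$ be its Hoeffding component on the first $j$ variables. Then $\|\pi_j\|_{3/2}\le Cn^{-j/2}\|F\|_{3/2}$ for $j=0,1,2$.*

*Proof.* The case $j=0$ is immediate. For $j=1,2$, let $\varphi\in L^3$ be symmetric and centered in each of its $j$ arguments. Let $S$ be its sum over all $j$-element subsets of the variables. Applying Burkholder's inequality $j$ times gives $\|S\|_3\le Cn^{j/2}\|\varphi\|_3$. Also $\mathbb E[FS]=\binom nj\mathbb E[\pi_j\varphi]$. Centering and symmetrization are bounded on $L^3$, so the claim follows by duality. □

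We now prove the lower bound.

*Proof.* Let $f$ have the form (4). Put

$$L=\sqrt n+\frac nd,\qquad\epsilon=\frac{\delta\,d^{3/4}}{\sqrt{nL}},$$

where $0<\delta\le1$ is a small constant. Then $\epsilon^2$ is at least $\delta^2/2$ times the rate in Theorem 2. For large $d$, we also have

$$1/n\le\epsilon\le1,\qquad\epsilon L/\sqrt d\le\sqrt2\,\delta.\tag{11}$$

We assume $\|f-\tau\|_2\le\epsilon$ and derive a contradiction. The constants $c,C$ below do not depend on $\delta$.

**Clearing the denominator.** Define

$$\beta=1+|b|,\qquad\chi(s)=\frac{s-b}\beta,\qquad|u|_*^2=\|u\|^2+\frac{\ell(u)^2}{\beta^2},$$

$$B_s(u,u')=\frac{(s-b)^2\langle u,u'\rangle-\ell(u)\ell(u')}\beta.$$

The norm $|\cdot|_*$ is Euclidean, and $|\chi(s)|\le1+|s|$. We write $\chi$ for $\chi(\tau)$. Since $\ell(u)=(f-b)\|u\|$,

$$|B_\tau(u,u)|=|\tau-f|\,\|u\|\,\Big|\chi\|u\|+\frac{\ell(u)}\beta\Big|\le|\tau-f|\,(2+|\tau|)\,|u|_*^2.\tag{12}$$

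**Damping large tokens.** Let

$$a(z)=\frac1{1+|\psi(z)|_*^2},\qquad\Omega=\prod_ia(z_i),\qquad S(w)=n\mathbb E_w(1-a)+|n\mathbb E_w(a\psi)|_*^2.$$

Multiplying $\psi$ by a positive scalar does not change $f$. By bounded convergence, $\mathbb ES$ is continuous in this scalar, with limits $0$ and $n$ at zero and infinity. We may therefore assume that $\mathbb ES=1$.

Let $\mathcal W=\{w:n\mathbb E_w(1-a)\le2\}$ and $\bar a=\mathbb E_wa$. On $\mathcal W$ we have $\bar a^n\ge c$. Lemma 7(b) gives

$$\mathbb P(\mathcal W^c)\le C_jd^{-j}\quad\text{for every fixed }j.\tag{13}$$

Put $\Xi=\Omega|u|_*^2$. Since $\sqrt\Omega\,|\psi(z_i)|_*\le1$,

$$\sqrt\Xi\le\Big|\sum_ia(z_i)\psi(z_i)\Big|_*+\sum_i(1-a(z_i)).$$

In both sums, the squared size of a summand is at most $1-a\le1$. By Lemma 7, the two conditional means $n\mathbb E_w(a\psi)$ and $n\mathbb E_w(1-a)$ have bounded moments of each fixed order. Rosenthal's inequality, conditional on $w$, then gives $\|\Xi\|_p\le C_p$. By (12) and Hölder's inequality,

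$$\|\Omega B_\tau(u,u)\|_{3/2}\le C\epsilon.\tag{14}$$

We also need to know that the damping has not removed everything. On $\mathcal W$,

$$\mathbb E_w\Xi=n\bar a^{n-1}\mathbb E_w(1-a)+n(n-1)\bar a^{n-2}|\mathbb E_w(a\psi)|_*^2\ge cS(w).$$

Since $S\le2n^2$, (13) implies $\mathbb E\Xi\ge c$.

For $0<\eta\le1/4$, we have $\mathbb P(|\chi|<\eta)\le C\eta$ uniformly in $b$. Indeed, for $|b|>1$ this event confines $\tau$ to an interval of length at most $4\eta|b|$ on which $|\tau|\ge|b|/2$, and the case $|b|\le1$ is immediate. Also $\|\chi(f)\|_2\le3$, so $\mathbb P(|\chi(f)|>1/\eta)\le9\eta^2$. These two events contribute at most $C\sqrt\eta$ to $\mathbb E\Xi$. Fixing a small $\eta$ and using $|u|_*^2=(1+\chi(f)^2)\|u\|^2$, we obtain

$$\mathbb E\big[\chi^2\Omega\|u\|^2\big]\ge c.\tag{15}$$

**Passing to two tokens.** Define

$$k_s(z,z')=aa'\Big(n(n-1)B_s(\psi,\psi')+\frac n2B_s(\psi,\psi)+\frac n2B_s(\psi',\psi')\Big).\tag{16}$$

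This is a polynomial in $s$ whose coefficients are bounded functions of $(z,z')$. It satisfies

$$\Omega B_s(u,u)=\binom n2^{-1}\sum_{i<j}k_s(z_i,z_j)\prod_{l\ne i,j}a(z_l).\tag{17}$$

Define $\nu$ by (16) with the inner product $\langle\cdot,\cdot\rangle$ in place of $B_s$. Then $\mathbb E_w\nu=\bar a^{2-n}\mathbb E_w[\Omega\|u\|^2]$. Together with (15), this gives

$$\partial_sk_s=2\chi(s)\nu,\qquad|\nu|\le n^2,\qquad\mathbb E[\chi^2\nu]\ge c.\tag{18}$$

Fix $w\in\mathcal W$, and take all norms in this paragraph conditionally on $w$. Write the Hoeffding decomposition $k_\tau=\kappa_0+\kappa_1+\kappa_1'+\kappa_2$. Put $\tilde a=a/\bar a-1$, which is centered and has $\|\tilde a\|_2\le C/\sqrt n$. By (17), the Hoeffding components of $\bar a^{2-n}\Omega B_\tau(u,u)$ are

$$\pi_0=\kappa_0,\qquad\pi_1=\frac2n\kappa_1+\frac{n-2}n\kappa_0\tilde a,$$

$$\binom n2\pi_2=\kappa_2+(n-2)(\kappa_1\tilde a'+\tilde a\kappa_1')+\binom{n-2}2\kappa_0\tilde a\tilde a'.$$

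Applying Lemma 8 and solving successively for $\kappa_0,\kappa_1,\kappa_2$ gives

$$\|\kappa_j\|_{3/2}\le Cn^{j/2}\|\Omega B_\tau(u,u)\|_{3/2}.$$

Now set $K=k_\tau\mathbf 1_{\mathcal W}$ and integrate over $w$. By (14), $\|K\|_{3/2}\le Cn\epsilon$. Moreover, if $F$ depends on $w$ and on $j$ of the two tokens $z,z'$, then

$$|\mathbb E[KF]|\le Cn^{j/2}\epsilon\,\|F\|_3,\qquad j=0,1,2.\tag{19}$$

**Moving the cutoff.** To integrate by parts in $w$, we need a cutoff that depends only on the tokens. Let

$$\mathcal P=\{(z,z'):\mathbb P(\mathcal W\mid z,z')\ge1/2\},\qquad K^\circ=k_\tau\mathbf 1_{\mathcal P}.$$

Then $\mathbb P(\mathcal P^c)\le2\mathbb P(\mathcal W^c)$. By (18), $|k_\tau-k_0|\le Cn^2(1+\tau^2)$. Since $k_0$ depends only on $(z,z')$,

$$\|k_0\mathbf 1_{\mathcal P}\|_{3/2}\le2\|k_0\mathbf 1_{\mathcal W}\|_{3/2}\le Cn^2.$$

Thus $\|K-K^\circ\|_{3/2}\le Cn^2$. The difference vanishes on $\mathcal W\cap\mathcal P$, so Hölder's inequality and (13) give

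$$\|K-K^\circ\|_{4/3}\le Cn^2\,\mathbb P(\mathcal W^c)^{1/12}\le n^{-3}.$$

We may therefore exchange $K$ and $K^\circ$, at cost $O(\epsilon)$, against any function with $L^4$ norm $O(\sqrt d)$.

**Three correlations.** Put $\mu=x^\top q$ and $\mu'=x'^\top q$. We estimate

$$I_0=\mathbb E[Ktyy'],\qquad I_1=\mathbb E[K\chi t(\mu y'+\mu'y)],\qquad I_2=\mathbb E[K\chi^2t\mu\mu'].$$

Given $(x,x')$, the vector $Y=(\tau,y,y')^\top$ is centered Gaussian with covariance

$$G=I+N,\qquad N=\begin{pmatrix}0&\mu&\mu'\\\mu&0&t\\\mu'&t&0\end{pmatrix}.$$

The entries of $N$ are $O(d^{-1/2})$ in each fixed $L^p$. Also $\|G^{-1}\|_{\rm op}\le9/\det G$, and $\det G$ is a product of independent $\mathrm{Beta}(\frac{d-1}2,\frac12)$ and $\mathrm{Beta}(\frac{d-2}2,1)$ variables. So each fixed moment of $\|G^{-1}\|_{\rm op}$ is bounded for large $d$. From $G^{-1}=I-N+N^2-N^3G^{-1}$, we get

$$(G^{-1}Y)_1=\tau-\mu y-\mu'y'+(\mu^2+\mu'^2)\tau+t(\mu y'+\mu'y)+O_{L^4}(d^{-3/2}),\tag{20}$$

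$$Y^\top G^{-1}Y=\tau^2+y^2+y'^2-2\tau(\mu y+\mu'y')-2tyy'+O_{L^4}(d^{-1}).\tag{21}$$

First, Gaussian integration by parts in $\tau$, conditional on $(z,z')$, gives

$$\mathbb E\big[K^\circ\chi\,(G^{-1}Y)_1\big]=2\,\mathbb E[\chi^2\nu\mathbf 1_{\mathcal P}]+\mathbb E[K^\circ]/\beta.$$

The right side is at least $c-C\epsilon$, by (13), (18) and (19). On the left, replace $K^\circ$ by $K$ and substitute (20). By (19), the terms other than $I_1$ total at most

$$C\epsilon\big(1+\sqrt{n/d}+nd^{-3/2}\big)\le C\epsilon L/\sqrt d.$$

By (11), this is at most $C\delta$. For small $\delta$, we conclude that

$$I_1\ge c.\tag{22}$$

Second, $Y^\top G^{-1}Y$ is the squared norm of the projection of $w$ onto $\mathrm{span}(q,x,x')$. Given $(\tau,z,z')$, the remaining part of $w$ is standard Gaussian in dimension $d-3$. Hence

$$\mathbb E\big[K^\circ\big(\|w\|^2-(d-3)-Y^\top G^{-1}Y\big)\big]=0.$$

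Replace $K^\circ$ by $K$, substitute (21), and apply (19). Since $\|w\|^2-d$ has $L^4$ norm $O(\sqrt d)$,

$$|I_0|\le C\epsilon\big(\sqrt d+\sqrt n+n/d\big)\le C\epsilon L.\tag{23}$$

Third, (19) directly gives

$$|I_2|\le C\epsilon\,nd^{-3/2}.\tag{24}$$

**Positivity.** For $\lambda>0$, let $\varphi=y-\lambda\chi\mu=(w-\lambda\chi q)^\top x$. Define the symmetric $d\times d$ matrix

$$M_w=\mathbb E_w[K\varphi\varphi'\,xx'^\top].$$

For $\theta\in\mathbb R^d$, put $F_\theta=\varphi\,\theta^\top x$ and $U_\theta=\mathbb E_w[aF_\theta\psi]$. For $w\in\mathcal W$, (16) gives

$$\theta^\top M_w\theta=n(n-1)B_\tau(U_\theta,U_\theta)+n\,\mathbb E_w[aF_\theta]\;\mathbb E_w[aF_\theta B_\tau(\psi,\psi)].$$

This is nonnegative whenever $\ell(U_\theta)=0$ and $\mathbb E_w[aF_\theta]=0$. These are two linear conditions on $\theta$, so $M_w$ has at most two negative eigenvalues. Consequently $\operatorname{tr}M_w\ge-2\|M_w\|_{\rm op}$. This also holds outside $\mathcal W$, where $M_w=0$.

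For unit $\theta$, we have $(\mathbb E_w|F_\theta|^3)^{1/3}\le C\|w-\lambda\chi q\|/d$. Applying Hölder's inequality first given $w$ and then over $w$ yields

$$\mathbb E\|M_w\|_{\rm op}\le C\|K\|_{3/2}\,\frac{d+\lambda^2}{d^2}\le C\epsilon\,\frac{n(d+\lambda^2)}{d^2}.$$

On the other hand, $\mathbb E\operatorname{tr}M_w=I_0-\lambda I_1+\lambda^2I_2$. Combining these facts with (22)–(24), we obtain

$$c\lambda\le C\epsilon\big(L+\lambda^2nd^{-3/2}\big).$$

Choose $\lambda^2=Ld^{3/2}/n$. Then $c\le C\epsilon\sqrt{nL}/d^{3/4}=C\delta$, which is false for small $\delta$.

Thus the risk conditional on $q$ exceeds $\epsilon^2$ for every $q$. Averaging over $q$ proves the lower bound. □

## E LIMITATIONS AND FUTURE DIRECTIONS

First, the results concern what one block can represent under squared loss. They do not cover positional encodings, a subsequent MLP or several softmax heads, and they make no claim about training. Our constructions use large weights and an output bias, which standard RMSNorm lacks. The construction for $n>d^2$ has no stated bound on rank, width or number of heads.

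Second, the matching Sandwich-Norm bounds are for the isotropic linear task with $n$ polynomial in $d$. On the quadratic task, we prove an upper bound that beats every Pre-Norm block once $n$ is sufficiently large, but we do not determine the optimal rate. That rate, and the optimal rate without an output bias, remain open.
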